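# The Price of Coordinate-wise Noise in Differentially Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private coordinate descent (DP-CD) sees its data through one noisy partial derivative at a time. Full-gradient methods can instead correlate their noise across coordinates and iterations, and reshape it as they run. We determine how much this freedom is worth. For component-Lipschitz losses, any method that observes linear functions of full gradients in Gaussian noise can be simulated exactly from noisy partial derivatives. The privacy budget grows by a factor $\pi/2$ if the linear functions are fixed in advance, and by $\pi$ if they arrive online. The first constant comes from Grothendieck's little inequality, and the second from a new online version of it. We then show that, on smooth strongly convex problems, a retuned DP-CD comes within $\pi/2$ of the minimax excess risk over all private algorithms, in the limit of large samples and strong privacy. This holds for each Hessian, under Euclidean as well as coordinate-wise Lipschitz bounds. All three constants are optimal, and it is NP-hard to choose a noise covariance with an approximation ratio below $\pi/2$.

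## 1 Introduction

A model fitted on personal records can expose those records, and differential privacy is the usual way to limit this exposure. We consider the private solution of the empirical risk minimization (ERM) problem

$$w^*\in\arg\min_{w\in\mathbb R^p}\Big\{F(w)=f(w)+\psi(w)\Big\},\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i),\tag{1}$$

where $D=(d_1,\dots,d_n)$ is the dataset and $\psi$ does not depend on it.

Mangold et al. (2022) solve (1) with DP-CD, which adds independent Gaussian noise to one partial derivative per step. They compare its guarantees with those of DP-SGD (Bassily et al., 2014). Their bound can be far better when coordinates have different scales, and up to $p$ times worse when they do not.

That comparison is with isotropic noise. A full-gradient method could also align its noise with the eigenvectors of the Hessian, restrict it to a learned subspace, or make it cancel over time. None of this seems possible one coordinate at a time. This raises a question: *how much can be lost by privatizing partial derivatives separately?*

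In this paper we show that the loss is a small absolute constant, and we compute it. Our contributions are the following.

1. We simulate any Gaussian full-gradient method exactly from noisy partial derivatives, with $\pi$ times its budget, or $\pi/2$ times if its queries are fixed in advance. The result is non-asymptotic and needs no convexity. It rests on an online Grothendieck inequality.
2. We give a closed-form utility bound for a retuned DP-CD, and show that no private algorithm asymptotically improves on it by more than $\pi/2$. This removes the factor $p$ mentioned above.
3. We prove that these constants are optimal. Unless $\mathrm P=\mathrm{NP}$, no efficient rule for choosing correlated Gaussian noise has a better worst-case approximation ratio than independent noise.

Section 2 fixes notation. Section 3 presents the simulation, and Section 4 analyzes DP-CD. Section 5 contains the lower bounds, and Section 6 the hardness result. Sections 7 and 8 discuss earlier work and limitations. Complete proofs are in the appendices.

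## 2 Preliminaries

**Norms.** For $M\succeq0$, let $\|w\|_M=\sqrt{\langle Mw,w\rangle}$. For $A=RR^\top$, let

$$\|A\|_\square=\max_{\|v\|_\infty\le1}\langle Av,v\rangle=\max_{\|u\|_2\le1}\|Ru\|_1^2.\tag{2}$$

If $A$ is diagonal, then $\|A\|_\square=\operatorname{tr}A$.

**Regularity assumptions.** The loss is differentiable, and its gradients lie in a set

$$\mathcal G=\{g\in\mathbb R^p:(g_1^2,\dots,g_p^2)\in\mathcal S\},$$

where $\mathcal S\subset[0,\infty)^p$ is compact and convex, and contains a point with positive entries. Such sets are called *quadratically convex*. The box $\prod_j[-L_j,L_j]$ corresponds to $L$-component-Lipschitz losses, and the Euclidean ball of radius $\Lambda$ to $\Lambda$-Lipschitz losses. Their intersection is also allowed.

For utility statements, fix $\mu,\beta,\tau,r_0>0$ and a matrix $H$ with $\mu I\preceq H\preceq\beta I$. The class $\mathcal F(H)$ consists of the problems (1) such that

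- $\mu I\preceq\nabla^2F\preceq\beta I$, and $\nabla^2F$ is $\tau$-Lipschitz;
- $\|w^*\|_2\le r_0$ and $\nabla^2F(w^*)\succeq H$.

We write $F^*=F(w^*)$ and $h_j=(H^{-1})_{jj}$. We take $r_0\ge\max_{g\in\mathcal G}\|H^{-1}g\|_2$, so that $\mathcal F(H)$ contains the quadratic problems

$$\ell(w;d)=-\langle d,w\rangle\ \ (d\in\mathcal G),\qquad\psi(w)=\tfrac12\|w\|_H^2.\tag{3}$$

For these, $F(w)-F^*=\frac12\|Hw-\bar d\|_{H^{-1}}^2$, where $\bar d$ is the mean of the records.

**Differential privacy.** Neighboring datasets differ in one record. An algorithm is $\rho$-zCDP if, for every $\alpha>1$, its output laws on neighboring datasets have Rényi divergence of order $\alpha$ at most $\alpha\rho$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016), and it is the accounting used by Mangold et al. (2022). We use a special case of the Rényi filter of Feldman and Zrnic (2021), proved for completeness in Appendix A.

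**Lemma 2.1.** *Suppose an algorithm makes a bounded number of adaptively chosen observations, each with independent $\mathcal N(0,1)$ noise. For two neighboring datasets, let $m_t$ be the difference between the two means of observation $t$, given the past. If $\sum_tm_t^2\le2\rho$ for every such pair and every run, the algorithm is $\rho$-zCDP.*

**Gaussian and coordinate methods.** Let the loss be $L$-component-Lipschitz. A *Gaussian method* visits points $w_1,w_2,\dots$. The visit to $w_s$ creates $p$ indices $i=(s,j)$, with hidden values

$$x_i=\frac n{2L_j}\nabla_jf(w_s).$$

A *query* is a vector $a_t$ over the indices created so far, and its answer is

$$y_t=\langle a_t,x\rangle+\mathcal N(0,1).\tag{4}$$

Points and queries may depend on earlier answers, and their number is bounded. Vectors and matrices are padded with zeros as indices appear.

Let $A_t=\sum_{s\le t}a_sa_s^\top$. The method has *cost at most $\rho$* if $\frac12\|A_t\|_\square\le\rho$ throughout every run. Changing a record moves each $x_i$ by at most $1$, so such a method is $\rho$-zCDP by Lemma 2.1.

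Releasing $x+\mathcal N(0,\Sigma)$ amounts to querying the columns of $\Sigma^{-1/2}$. The definition therefore covers full-batch methods with preconditioned, projected or temporally correlated noise. A *coordinate method* is one whose queries each have a single nonzero entry. DP-CD is an example.

## 3 Simulating Correlated Noise with Partial Derivatives

In this section the loss is component-Lipschitz, and no other assumption is made on (1).

### 3.1 The Simulator

A single query $a$ can be simulated by coordinate queries of total precision $\|a\|_1^2$. Doing this query by query is wasteful: on the rows of a Hadamard matrix it multiplies the cost by $p$. A good simulator must reuse what it has bought, while keeping the noises in its answers independent.

Algorithm 1 records the precision bought so far in a diagonal matrix $P_t$. It stores the information not yet passed on in a vector $z$.

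> **Algorithm 1.** Start with $P_0=0$ and $z=0$. On receiving $a_t$, let $R_t=[a_1,\dots,a_t]$.
>
> 1. Find a positive semidefinite $t\times t$ matrix $Y_t$ maximizing the concave function
> $$\Phi_t(Y)=\sum_i\sqrt{(P_{t-1})_{ii}^2+2(R_tYR_t^\top)_{ii}}-\operatorname{tr}Y.$$
> Let $(P_t)_{ii}$ be the $i$-th square root, evaluated at $Y_t$.
> 2. For each $i$ with $c_i=(P_t-P_{t-1})_{ii}>0$, query $\sqrt{c_i}\,e_i$ and add $\sqrt{c_i}$ times the answer to $z_i$.
> 3. Let $u=(P_t-A_{t-1})^\dagger a_t$, where $\dagger$ is the pseudoinverse. Answer $y_t=\langle u,z\rangle+\mathcal N(0,1-\langle u,a_t\rangle)$, and replace $z$ by $z-y_ta_t$.

### 3.2 Guarantees

Step 3 requires $P_t\succeq A_t$. Grothendieck's little inequality provides such a diagonal matrix for any one $A_t$. The difficulty is that spent budget cannot be recovered, so the matrices $P_t$ must increase without knowledge of later queries.

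**Theorem 3.1 (Online little Grothendieck inequality).** *For any sequence of queries, the diagonal matrices $P_t$ are nondecreasing and satisfy, for all $t$,*

$$A_t\preceq P_t,\qquad\operatorname{tr}P_t\le\pi\|A_t\|_\square.$$

*If Step 1 is run only once, on all the queries together, the constant is $\pi/2$.*

*Sketch of Proof.* (Complete proof in Appendix B.) Optimality of $Y_t$ gives $A_t\preceq P_t$, and shows that $W=\sum_{s\le t}Y_s$ has trace at most $\operatorname{tr}P_t$. The squared entries of $P_t$ telescope, so $\operatorname{tr}P_t=\sqrt\pi\,\mathbb E\|R_tg\|_1$ for $g\sim\mathcal N(0,W)$. By (2), $(\operatorname{tr}P_t)^2\le\pi\|A_t\|_\square\operatorname{tr}W$. ∎

The last sentence of Theorem 3.1 is the classical inequality. The online statement gives our first main result.

**Theorem 3.2.** *For every Gaussian method of cost at most $\rho$, there is a coordinate method of cost at most $\pi\rho$ that reproduces the joint law of its points, answers and output exactly, on every dataset. If the query vectors are fixed in advance, cost $\pi\rho/2$ suffices, even when the points are chosen adaptively.*

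*Sketch of Proof.* (Complete proof in Appendix B.) Given everything that the simulated method has seen, $z$ has law $\mathcal N(Bx,B)$ with $B=P_t-A_t$. Step 3 splits off one independent answer and preserves this invariant. ∎

Costs scale as $1/n^2$. Any utility guarantee for a Gaussian method is therefore available from noisy partial derivatives, at the same budget, with $\sqrt\pi<1.78$ times as many records.

**Remark 3.3.** Suppose a fixed list of queries is revealed one at a time, and each only needs an unbiased answer of variance at most $1$. A Gaussian mechanism with precision matrix $A$ achieves this when $a_ta_t^\top\preceq A$ for all $t$. Running Steps 1 and 2 with the single column $R_t=a_t$ also achieves it, and $\operatorname{tr}P_t\le\pi\|A\|_\square$ for every such $A$ (Appendix B). Coordinate queries thus compete with the best Gaussian mechanism designed in hindsight.

## 4 Coordinate Descent with Tuned Noise

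The simulator may move all coordinates at once. We now turn to DP-CD itself, and allow any gradient set $\mathcal G$ from Section 2.

### 4.1 The Algorithm

We keep the update of Mangold et al. (2022), with a gradient step on $\psi$. We change its noise scales, shorten its steps and discard the early iterates. We also give each record an individual budget, following Feldman and Zrnic (2021).

> **Algorithm 2.** The inputs are $\rho\le1$ and weights $\lambda_1,\dots,\lambda_p>0$. Assume $N=n\sqrt\rho\ge256$, and set
> $$\gamma=\frac{\sqrt N}n,\qquad k_0=\lceil nN^{-1/4}\rceil,\qquad\bar c=(1+N^{-1/4})\frac np,\qquad\sigma_j^2=\frac{2\bar c}{N^2\lambda_j}.$$
> Start from $\theta^0=0$, with a counter at zero for each record. For $k=0,\dots,n-1$:
>
> 1. Draw $j=j_k$ uniformly from $\{1,\dots,p\}$, and draw $\eta_k\sim\mathcal N(0,\sigma_j^2)$.
> 2. Add $\lambda_j\nabla_j\ell(\theta^k;d_i)^2$ to the counter of each record $i$. Let $I_k$ be the set of records whose counter is at most $\bar c$.
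> 3. Set $\theta^{k+1}=\theta^k-\gamma\big(\frac1n\sum_{i\in I_k}\nabla_j\ell(\theta^k;d_i)+\nabla_j\psi(\theta^k)+\eta_k\big)e_j$.
>
> Return the average $w_{priv}$ of $\theta^{k_0},\dots,\theta^{n-1}$.

### 4.2 Privacy and Utility Guarantees

**Theorem 4.1.** *Algorithm 2 is $\rho$-zCDP. Suppose moreover that $\sum_j\lambda_j\nabla_j\ell(w;d)^2\le1$ for all $w$ and $d$. Then, on $\mathcal F(H)$ and for $N\ge C$,*

$$\mathbb E[F(w_{priv})-F^*]\le\frac{1+CN^{-1/4}}{\rho n^2}\sum_{j=1}^p\frac{h_j}{\lambda_j},$$

*where $C$ depends only on $p,\lambda,\mu,\beta,\tau,r_0$.*

*Sketch of Proof.* (Complete proof in Appendix C.) The counters give privacy through Lemma 2.1. A random coordinate uses at most $1/p$ of a unit of budget on average, so with overwhelming probability no counter exceeds $\bar c$. The averaging argument of Polyak and Juditsky (1992) then identifies the leading term. ∎

The best weights have a closed form. Define

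$$U(H)=\max_{s\in\mathcal S}\sum_{j=1}^p\sqrt{s_jh_j},\tag{5}$$

and let $s^*$ attain the maximum. Its entries are positive, because the square root has infinite slope at zero. Set $\lambda_j=\sqrt{h_j/s_j^*}\,/\,U(H)$. First-order optimality gives $\sum_j\lambda_js_j\le\sum_j\lambda_js_j^*=1$ on $\mathcal S$, and $\sum_jh_j/\lambda_j=U(H)^2$. This proves the following.

**Corollary 4.2.** *With these weights, $\mathbb E[F(w_{priv})-F^*]\le(1+CN^{-1/4})\,U(H)^2/(\rho n^2)$ on $\mathcal F(H)$.*

**Remark 4.3.** Let $A\succ0$ satisfy $\langle Ag,g\rangle\le1$ for all gradients $g$. Running Algorithm 2 in an orthonormal eigenbasis of $A$ replaces the sum in Theorem 4.1 by $\operatorname{tr}(H^{-1}A^{-1})$. We use this as a competitor with correlated noise.

### 4.3 Comparison with Earlier Bounds

Table 1 compares Corollary 4.2 with the bound of Mangold et al. (2022). There, $M$ is the diagonal matrix of smoothness constants, and $F$ is $\mu_M$-strongly convex for $\|\cdot\|_M$.

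| Loss | Earlier bound for DP-CD | $U(H)^2$ |
|---|---|---|
| $L$-component-Lipschitz | $\widetilde O\big(p\lVert L\rVert_{M^{-1}}^2/\mu_M\big)$ | $\big(\sum_jL_j\sqrt{h_j}\big)^2$ |
| $\Lambda$-Lipschitz, $M\propto I$ | $\widetilde O\big(p^2\Lambda^2/\mu\big)$ | $\Lambda^2\operatorname{tr}H^{-1}$ |

*Table 1: Excess risk multiplied by $\rho n^2$. The last column is a leading term as $N\to\infty$.*

**Component-Lipschitz losses.** When $H\succeq\mu_MM$, Cauchy–Schwarz gives $U(H)^2\le p\|L\|_{M^{-1}}^2/\mu_M$. The tuned variances satisfy $\sigma_j^2\propto L_j/\sqrt{h_j}$, in place of $\sigma_j^2\propto L_j^2$. Budget thus moves to coordinates that are nearly collinear with others.

For example, let $L_j=1$, and let $H$ be the identity except for $H_{12}=H_{21}=1-\mu$. As $\mu\to0$ we have $U(H)^2\sim2/\mu$, whereas the earlier expression with $M\propto I$ is $p^2/\mu$.

**Lipschitz losses.** The weights are equal, and do not depend on $H$. Since $U(H)^2\le p\Lambda^2/\mu$, DP-CD matches the guarantee of DP-SGD. The earlier factor $p$ came from charging every step for the worst coordinate.

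## 5 Lower Bounds

We first compare DP-CD with arbitrary private algorithms, which may be biased and need not use gradients.

**Theorem 5.1.** *Let $m=p(p+1)/2+2$ and $n\ge m$. For every $\rho$-zCDP algorithm, some dataset for problem (3) has*

$$\mathbb E[F(w_{priv})-F^*]\ge\frac2\pi\cdot\frac{2\,U(H)^2}{n^2\big(\sqrt{e^{2\rho}-1}+2\sqrt p/\lfloor n/m\rfloor\big)^2}.$$

Together with Corollary 4.2, this gives our second main result. For every $H$ and every quadratically convex $\mathcal G$,

$$\limsup_{n\to\infty}\frac{\text{worst-case risk of Algorithm 2 on }\mathcal F(H)}{\text{minimax }\rho\text{-zCDP risk on }\mathcal F(H)}\le\frac\pi2\cdot\frac{e^{2\rho}-1}{2\rho}.$$

The last factor tends to $1$ as $\rho\to0$. It is below $1.02$ for the value of $\rho$ that gives $(1,10^{-6})$-DP by the conversion in Section 2.

Next, the gap $\pi/2$ does occur, and no other coordinate method avoids it.

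**Theorem 5.2.** *Let $\mathcal G$ be the box $\prod_j[-L_j,L_j]$.*

1. *Every coordinate method of cost at most $\rho$ has expected excess risk at least $U(H)^2/(\rho n^2+2\pi^2p)$ on some dataset for (3).*
2. *For every $\kappa<\pi/2$, there are $p$ and $H$, with $L_j=1$, for which a $\rho$-zCDP algorithm has risk at most $U(H)^2/(\kappa\rho n^2)$ on $\mathcal F(H)$ once $N$ is large.*

Finally, both constants of Section 3 are optimal. Call a *simulator* any coordinate method that answers each query before seeing the next, with the law (4), on every dataset.

**Theorem 5.3.** *Let $\rho>0$ and $\kappa<\pi$. There is a dimension $p$ in which every simulator has expected cost above $\kappa\rho$, on some dataset and some query sequence of cost at most $\rho$. For $\kappa<\pi/2$, the sequence can be announced in advance.*

*Sketch of Proof.* Gaussian query vectors force the factor $\pi/2$. To gain another factor $2$, we spread the queries over $m$ blocks of coordinates, and repeatedly abandon the block in which the simulator has invested most. The simulator pays $\sum_{r\le m}1/r$, where $\sum_{r\le m}1/(2r-1)$ would suffice in hindsight. ∎

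All three theorems are proved in Appendix D.

## 6 Choosing the Noise in Polynomial Time

One may hope to recover the missing factor by optimizing the noise covariance. Take $L_j=1$, and call $\Sigma\succ0$ *admissible* if $\|\Sigma^{-1}\|_\square\le1$. By Remark 4.3, the quantity to minimize is

$$V(H)=\inf\{\operatorname{tr}(H^{-1}\Sigma):\Sigma\text{ admissible}\}.$$

By Cauchy–Schwarz, the best diagonal choice is the one from Section 4, with value $U(H)^2$. The last sentence of Theorem 3.1 gives $U(H)^2\le\frac\pi2V(H)$.

**Theorem 6.1.** *Let $1\le\kappa<\pi/2$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm maps every rational $H\succ0$ to an admissible $\Sigma$ with $\operatorname{tr}(H^{-1}\Sigma)\le\kappa V(H)$.*

*Sketch of Proof.* (Complete proof in Appendix E.) Averaging the outputs of such an algorithm over suitable Hessians certifies upper bounds on $\|Q\|_\square$ that are nearly tight to within $\kappa$. Briët et al. (2017) proved that approximating this norm so well is NP-hard. ∎

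## 7 Related Work

**Private coordinate descent.** DP-CD and the component-Lipschitz setting are from Mangold et al. (2022). Mangold et al. (2023) study greedy selection of coordinates, which is not a Gaussian method in our sense. Zhang et al. (2024) use the small sensitivity of random directional derivatives, an effect related to the one behind Theorem 4.1.

**Correlated noise.** Edmonds et al. (2020) show that factorization mechanisms for linear queries are optimal up to constants in large samples. The closest work is that of Nikolov and Tang (2024). They optimize the Gaussian covariance for general domains, compare it with all unbiased mechanisms, and use Grothendieck's inequality to approximate it on affine images of cubes. Our proof of Theorem 5.1 follows this line of Hammersley–Chapman–Robbins arguments, while allowing bias and keeping the sharp constant. The constant $\pi/2$ also appears in the sensitivity computations of Pillutla et al. (2025, Section 5.9). Aumüller et al. (2024) allocate noise unevenly across coordinates for mean estimation. Splitting a Gaussian mechanism into independent parts, as in Step 3 of Algorithm 1, is a known device (Xiao et al., 2023).

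**Grothendieck's inequality.** The offline constant $\pi/2$, and the Gaussian example showing that it is sharp, are classical (see Pisier, 2012). Nesterov (1998) extended the bound to quadratically convex sets, whose role in estimation goes back to Donoho et al. (1990). We know of no earlier online version with a sharp constant.

**Online algorithms.** Theorem 3.1 concerns an online covering semidefinite program, for which general methods give logarithmic competitive ratios (Elad et al., 2016). Nikolov et al. (2026) study online factorization for general statistical queries, also with logarithmic losses. The square-root accumulation in Algorithm 1 is inspired by AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). Nested sets are a standard source of online lower bounds.

## 8 Conclusion and Discussion

Privatizing partial derivatives separately costs at most $\pi/2$ against Gaussian queries fixed in advance, and at most $\pi$ against queries that arrive online. A retuned DP-CD is asymptotically within $\pi/2$ of the minimax risk for each Hessian. None of these constants can be lowered.

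The results have different scopes. The simulation is exact and allows nonsmooth regularizers, but it covers full-batch Gaussian methods only. The comparison with all algorithms is asymptotic at fixed dimension, requires smoothness, and treats the $h_j$ as known. Extending it to nonsmooth regularizers remains open. Theorem 6.1 concerns covariances that are valid for the whole box, and does not rule out gains from adapting to the data.

Some condition on the gradient set is needed. If gradients lie in the unit $\ell_1$ ball and $H^{-1}=\mathbf 1\mathbf 1^\top+\iota^2I$, the sum in Theorem 4.1 is at least $p$. In contrast, Remark 4.3 with $A\propto\mathbf 1\mathbf 1^\top+\iota I$ gives a value tending to $1$ as $\iota\to0$.

## References

- Aumüller, Lebeda, Nelson, Pagh (2024). PLAN: Variance-aware private mean estimation. *PoPETs*.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization. *FOCS*.
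- Briët, Regev, Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*.
- Bun, Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Donoho, Liu, MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Edmonds, Nikolov, Ullman (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Elad, Kale, Naor (2016). Online semidefinite programming. *ICALP*.
- Feldman, Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Mangold, Bellet, Salmon, Tommasi (2022). Differentially private coordinate descent for composite empirical risk minimization. *ICML*; arXiv:2110.11688.
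- Mangold, Bellet, Salmon, Tommasi (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*; arXiv:2207.01560.
- McMahan, Streeter (2010). Adaptive bound optimization for online convex optimization. *COLT*.
- Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*.
- Nikolov, Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*; arXiv:2301.13850.
- Nikolov, Tang, Ullman (2026). Online matrix factorization, online private query release, and online discrepancy minimization.
- Pillutla et al. (2025). Correlated noise mechanisms for differentially private learning. arXiv:2506.08201.
- Pisier (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS*.
- Polyak, Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
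- Xiao, Wang, Zhang, Kifer (2023). Answering private linear queries adaptively using the common mechanism. *PVLDB*.
- Zhang, Li, Thekumparampil, Oh, He (2024). DPZero: Private fine-tuning of language models without backpropagation. *ICML*.

## A Proof of Lemma 2.1

Let $\xi_t$ be the noises under the first dataset. Put $Z=\sum_tm_t\xi_t$ and $Q=\sum_tm_t^2$. The likelihood ratio of the two transcript laws is $e^{Z-Q/2}$. Since $m_t$ is determined before $\xi_t$ is drawn, $\mathbb Ee^{\alpha Z-\alpha^2Q/2}=1$. As $Q\le2\rho$,

$$\mathbb Ee^{\alpha(Z-Q/2)}=\mathbb E\big[e^{\alpha Z-\alpha^2Q/2}\,e^{\alpha(\alpha-1)Q/2}\big]\le e^{\alpha(\alpha-1)\rho}.$$

This is the required bound on the Rényi divergence. ∎

## B Proofs for the Simulator

**Lemma B.1.** *For any matrix $R$ and any $W\succeq0$,*

$$\Big(\sum_i\sqrt{2(RWR^\top)_{ii}}\Big)^2\le\pi\,\|RR^\top\|_\square\operatorname{tr}W.$$

*Proof.* Let $g\sim\mathcal N(0,W)$. A centered Gaussian of variance $v$ has mean absolute value $\sqrt{2v/\pi}$, so the sum equals $\sqrt\pi\,\mathbb E\|Rg\|_1$. By (2), $\mathbb E\|Rg\|_1^2\le\|RR^\top\|_\square\operatorname{tr}W$. ∎

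### B.1 Proof of Theorem 3.1

The maximum in Step 1 exists, because the sum of square roots grows at most like $\sqrt{\operatorname{tr}Y}$. The resulting $P_t$ is unique by strict concavity of the square root. Clearly $P_t\succeq P_{t-1}$.

**Domination.** For $u\in\mathbb R^t$, the right derivative of $\Phi_t$ at $Y_t$ in the direction $uu^\top$ is nonpositive. Hence

$$\sum_{i:(R_tu)_i\ne0}\frac{(R_tu)_i^2}{(P_t)_{ii}}\le\|u\|_2^2,$$

and in particular these denominators are positive. By Cauchy–Schwarz, $\langle v,R_tu\rangle\le\|v\|_{P_t}\|u\|_2$ for every $v$. Taking $u=R_t^\top v$ gives $\|R_t^\top v\|_2\le\|v\|_{P_t}$, that is, $A_t\preceq P_t$.

**Trace.** Let $W=\sum_{s\le t}Y_s$. The inequality $\Phi_s(Y_s)\ge\Phi_s(0)$ reads $\operatorname{tr}Y_s\le\operatorname{tr}P_s-\operatorname{tr}P_{s-1}$, so $\operatorname{tr}W\le\operatorname{tr}P_t$. Also $(P_t)_{ii}^2=2(R_tWR_t^\top)_{ii}$. Lemma B.1 gives

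$$(\operatorname{tr}P_t)^2\le\pi\|A_t\|_\square\operatorname{tr}W\le\pi\|A_t\|_\square\operatorname{tr}P_t.$$

**A single step.** Starting from zero, the maximizer $Y$ and the resulting matrix $P$ satisfy $\Phi(cY)=\sqrt c\operatorname{tr}P-c\operatorname{tr}Y$. This is maximal at $c=1$, so $\operatorname{tr}Y=\frac12\operatorname{tr}P$. Lemma B.1 now gives the constant $\pi/2$. ∎

For Remark 3.3, each $Y_s$ is a scalar, and the domination step gives $a_ta_t^\top\preceq P_t$. Write $a_s=A^{1/2}v_s$ with $\|v_s\|_2\le1$. The trace step then applies with $R=A^{1/2}$ and $W=\sum_{s\le t}Y_sv_sv_s^\top$.

### B.2 Proof of Theorem 3.2

Fix the dataset. We show by induction that, given the view of the simulated method after $t$ answers,

$$z\sim\mathcal N\big((P_t-A_t)x,\;P_t-A_t\big).$$

This is true for $t=0$. The next points and query depend only on this view and on independent coins, so we may also condition on them.

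After Step 2 of round $t$, we have $z\sim\mathcal N(Bx,B)$ with $B=P_t-A_{t-1}\succeq a_ta_t^\top$. This matrix inequality implies $Bu=a_t$ and $\langle u,a_t\rangle\le1$. Therefore $y_t$ has mean $\langle a_t,x\rangle$ and variance $1$, and $\operatorname{Cov}(z,y_t)=a_t$.

It follows that $z-y_ta_t$ is uncorrelated with $y_t$. The two are jointly Gaussian, hence independent. The mean of $z-y_ta_t$ is $(B-a_ta_t^\top)x$ and its covariance is $B-a_ta_t^\top$, which completes the induction. The answers thus have the law (4), and the cost is $\frac12\operatorname{tr}P_t\le\pi\rho$.

If the queries are fixed in advance, compute one diagonal matrix $P$ that dominates the final $A_t$. Let $P_t$ be its restriction to the indices existing at round $t$. Since $A_t\preceq P$ and $A_t$ is supported on those indices, $A_t\preceq P_t$. Steps 2 and 3 apply as before, at cost at most $\pi\rho/2$. ∎

## C Proof of Theorem 4.1

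### C.1 Privacy

Let $g_k(d)=\nabla_{j_k}\ell(\theta^k;d)$ if a record $d$ would belong to $I_k$, and let $g_k(d)=0$ otherwise. This depends only on $d$, the iterates and the selected coordinates. By construction, $\sum_k\lambda_{j_k}g_k(d)^2\le\bar c$. Replacing $d$ by $d'$ therefore gives

$$\sum_km_k^2=\frac\rho{2\bar c}\sum_k\lambda_{j_k}\big(g_k(d)-g_k(d')\big)^2\le2\rho,$$

and Lemma 2.1 applies.

### C.2 Utility

The constant $C$ may change from line to line. Note that $N\le n$, $\gamma\le N^{-1/2}$ and $v:=\gamma\max_j\sigma_j^2\le CN^{-3/2}$. We first study the run in which no record is ever removed.

**Moments.** Write $\Delta_k=\theta^k-w^*$ and $G=\nabla_jF(\theta^k)+\eta_k$. Squaring the identity $\|\Delta_{k+1}\|_2^2=\|\Delta_k\|_2^2-2\gamma\Delta_{k,j}G+\gamma^2G^2$ gives

$$\|\Delta_{k+1}\|_2^4\le\|\Delta_k\|_2^4-4\gamma\|\Delta_k\|_2^2\Delta_{k,j}G+10\gamma^2\|\Delta_k\|_2^2G^2+2\gamma^4G^4.$$

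Given the past, $\mathbb E[\Delta_{k,j}G]\ge\mu\|\Delta_k\|_2^2/p$. Also $|G|\le\beta\|\Delta_k\|_2+|\eta_k|$. For large $N$, Young's inequality yields

$$\mathbb E\|\Delta_{k+1}\|_2^4\le(1-\gamma\mu/p)\,\mathbb E\|\Delta_k\|_2^4+C\gamma v^2.\tag{6}$$

Since $\gamma k_0\ge N^{1/4}$, we obtain

$$\mathbb E\|\Delta_k\|_2^4\le CN^{-3}\qquad(k\ge k_0).\tag{7}$$

**Averaging.** Let $H_*=\nabla^2F(w^*)$. The update can be written

$$\frac p\gamma(\Delta_k-\Delta_{k+1})=H_*\Delta_k+r_k+\xi_k+\zeta_k,$$

where

$$r_k=\nabla F(\theta^k)-H_*\Delta_k,\qquad\xi_k=p\nabla_{j_k}F(\theta^k)e_{j_k}-\nabla F(\theta^k),\qquad\zeta_k=p\,\eta_ke_{j_k}.$$

Average over $k_0\le k<n$, and denote averages by bars. By (7), three terms are negligible:

- The left side telescopes, and has $L^2$ norm at most $CN^{-3/4}/(\gamma n)=CN^{-5/4}$.
- Since $\|r_k\|_2\le\frac\tau2\|\Delta_k\|_2^2$, the $L^2$ norm of $\bar r$ is at most $CN^{-3/2}$.
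- The $\xi_k$ are martingale differences, so the $L^2$ norm of $\bar\xi$ is at most $CN^{-3/4}n^{-1/2}\le CN^{-5/4}$.

The remaining term $\bar\zeta$ is centered, with diagonal covariance whose $j$-th entry is

$$\frac{p\,\sigma_j^2}{n-k_0}\le\frac{2(1+CN^{-1/4})}{N^2\lambda_j}.$$

As $H_*^{-1}\preceq H^{-1}$, it follows that

$$\tfrac12\,\mathbb E\|\bar\Delta\|_{H_*}^2\le\frac{1+CN^{-1/4}}{N^2}\sum_j\frac{h_j}{\lambda_j}.$$

By Taylor's formula, the excess risk exceeds the left side by at most $\frac\tau6\mathbb E\|\bar\Delta\|_2^3\le CN^{-9/4}$.

**Removed records.** In the run just studied, each increment of a counter lies in $[0,1]$ and has conditional mean at most $1/p$. By the Azuma–Hoeffding inequality, some counter exceeds $\bar c$ with probability at most $ne^{-2\sqrt n/p^2}$. Outside this event, the actual run coincides with the one above.

In the actual run, $G$ has an extra term bounded by $\max_j\lambda_j^{-1/2}$. The proof of (6) then holds with $C\gamma$ in place of $C\gamma v^2$, so all fourth moments are at most $C$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt n\,e^{-\sqrt n/p^2}\le CN^{-3}$ to the risk. ∎

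For a box, both proofs remain valid if every counter is charged $\lambda_jL_j^2$. Algorithm 2 is then a coordinate method of cost at most $\rho$ in the exact sense of Section 2.

## D Proofs of Lower Bounds

### D.1 Proof of Theorem 5.1

For $b\in\mathbb R^p$, define $g(b)\in\mathcal G$ by $g(b)_j=\sqrt{s_j^*}\operatorname{sign}(b_j)$, with $\operatorname{sign}(0)=1$. If $b\sim\mathcal N(0,H^{-1})$, then $\mathbb E\langle b,g(b)\rangle=\sqrt{2/\pi}\,U(H)$.

Apply Carathéodory's theorem to the pair $(bb^\top,\langle b,g(b)\rangle)$, which lives in dimension $m-1$. It gives vectors $b^1,\dots,b^m$ and probabilities $q_1,\dots,q_m$ such that, with $g^r=g(b^r)$,

$$\sum_rq_r\,b^r(b^r)^\top=H^{-1},\qquad\sum_rq_r\langle b^r,g^r\rangle=\sqrt{2/\pi}\,U(H).\tag{8}$$

Let $J=\lfloor n/m\rfloor$. For $k\in\{0,\dots,J\}^m$, form a dataset with $m$ groups of $J$ records. In group $r$, the first $k_r$ records equal $g^r$ and the others equal $-g^r$. Any remaining records are held fixed. Let $\bar d(k)$ be the mean record. The datasets $k$ and $k+e_r$ are neighbors, and their means differ by $2g^r/n$.

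On dataset $k$, let $Z=Hw_{priv}-\bar d(k)$. Set

$$\mathcal E=\max_k\mathbb E_k\|Z\|_{H^{-1}}^2,\qquad B_r(k)=\mathbb E_k\langle b^r,Z\rangle.$$

The worst-case excess risk is at least $\mathcal E/2$, and we may assume it is finite. By Cauchy–Schwarz, $|B_r(k)|\le\|b^r\|_H\sqrt{\mathcal E}$.

The Rényi bound of order two says that neighboring output laws have $\chi^2$-divergence at most $e^{2\rho}-1$. Compare the means of $\langle b^r,Hw_{priv}-\bar d(k)\rangle$ under $k+e_r$ and under $k$. Cauchy–Schwarz gives

$$\frac2n\langle b^r,g^r\rangle+B_r(k+e_r)-B_r(k)\le\sqrt{e^{2\rho}-1}\,\big(\mathbb E_k\langle b^r,Z\rangle^2\big)^{1/2}.$$

Average this over $k$ uniform in $\{0,\dots,J-1\}^m$, and over $r$ with weights $q_r$. The differences of $B_r$ telescope along $k_r$. By (8), we have $\sum_rq_r\|b^r\|_H^2=p$ and $\sum_rq_r\langle b^r,Z\rangle^2=\|Z\|_{H^{-1}}^2$. Jensen's inequality therefore yields

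$$\frac2n\sqrt{\frac2\pi}\,U(H)\le\Big(\sqrt{e^{2\rho}-1}+\frac{2\sqrt p}J\Big)\sqrt{\mathcal E}.$$

Squaring gives the theorem. ∎

### D.2 A Gaussian Configuration

**Lemma D.1.** *For every $m\ge1$ and $\nu\in(0,1)$, there are integers $k,b$ and nonzero vectors $G_r(\omega)\in\mathbb R^k$, for $r\le m$ and $\omega\le b$, such that*

$$\Big(\frac1b\sum_\omega\Big|\sum_r\langle u_r,G_r(\omega)\rangle\Big|\Big)^2\le\Big(\frac2\pi+\nu\Big)\sum_r\|u_r\|_2^2\quad\text{for all }u_1,\dots,u_m,\tag{9}$$

$$\Big(\frac1b\sum_\omega\|G_r(\omega)\|_2\Big)^2\ge(1-\nu)k\quad\text{for all }r.\tag{10}$$

*Proof.* Choose $k$ so that $(\mathbb E\|G\|_2)^2>(1-\nu)k$ for $G\sim\mathcal N(0,I_k)$. Draw all the vectors independently from this law, and let $b\to\infty$. Inequality (10) follows from the law of large numbers. Inequality (9) follows from its uniform version on the unit sphere of $\mathbb R^{mk}$. ∎

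### D.3 Proof of Theorem 5.2

**Part 1.** Let all records equal one random vector $g$. Its coordinates are independent, and $g_j$ has density $\cos^2(\pi g_j/2L_j)/L_j$ on $[-L_j,L_j]$. This density has Fisher information $\pi^2/L_j^2$.

Let $P_{jj}$ be the sum of the squared coefficients of all queries on coordinate $j$. Then $\sum_jP_{jj}\le2\rho$. The average Fisher information of the transcript about $g_j$ is $n^2\,\mathbb EP_{jj}/(4L_j^2)$.

The van Trees inequality bounds the Bayes squared error below by the inverse of the sum of these two informations (Gill and Levit, 1995). Thus

$$\mathbb E\operatorname{Var}(g_j\mid\text{transcript})\ge\frac{L_j^2}{n^2\,\mathbb EP_{jj}/4+\pi^2}.$$

Each factor of the likelihood involves a single coordinate of $g$, even though queries are adaptive. The posterior is therefore a product measure. Hence the expected excess risk is at least

$$\frac12\sum_j\frac{h_jL_j^2}{n^2\,\mathbb EP_{jj}/4+\pi^2}\ge\frac{\big(\sum_jL_j\sqrt{h_j}\big)^2}{\rho n^2+2\pi^2p},$$

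by Cauchy–Schwarz.

**Part 2.** Use Lemma D.1 with $m=1$, and take $p=b$. Let $R$ have rows $G_1(\omega)^\top/b$, and set

$$H^{-1}=RR^\top+\iota^2I,\qquad A=RR^\top+\iota I.$$

By (10), $U(H)^2\ge(1-\nu)k$. Remark 4.3, applied to $A/\|A\|_\square$, gives the leading constant $\|A\|_\square\operatorname{tr}(H^{-1}A^{-1})$. As $\iota\to0$, this tends to $\|RR^\top\|_\square\operatorname{rank}R$, which is at most $(2/\pi+\nu)k$ by (9). It remains to take $\nu$ and $\iota$ small. ∎

### D.4 Proof of Theorem 5.3

**Reduction to diagonal matrices.** Use linear losses. The hidden vector $x\in\mathbb R^p$ is then the same at every point, and ranges over a neighborhood of zero.

For a fixed query sequence, let $\bar P_t$ be the diagonal matrix of expected precisions bought on the $p$ coordinates up to answer $t$, when $x=0$. It is nondecreasing in $t$, and is a deterministic function of $a_1,\dots,a_t$.

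By the chain rule, the Kullback–Leibler divergence from the simulator's transcript at $0$ to its transcript at $x$ is $\frac12\langle\bar P_tx,x\rangle$. For the answers alone it is $\frac12\langle A_tx,x\rangle$. The data processing inequality gives

$$\bar P_t\succeq A_t.$$

We may thus build a fixed query sequence inductively, inspecting $\bar P_t$ as we go. Costs are homogeneous, so we ignore the overall scale of the queries.

**The sequence.** Take the vectors of Lemma D.1, and divide $p=mb$ coordinates into $m$ blocks of size $b$. All blocks start active. For $r=m,m-1,\dots,1$, exactly $r$ blocks are active, and we do the following.

1. Ask the $k$ columns of the matrix $R^{(r)}$ whose row $\omega$ in each active block is $G_r(\omega)^\top/(rb)$. Its other rows are zero.
2. Deactivate an active block on which $\bar P$ has the largest trace, and label this block $r$.

**The simulator's cost.** At stage $r$, let $X$ be obtained by normalizing the nonzero rows of $R^{(r)}$ to unit length. The trace of $\bar P$ on the active blocks is

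$$\operatorname{tr}(X^\top\bar PX)\ge\|X^\top R^{(r)}\|_F^2\ge\frac{(\operatorname{tr}X^\top R^{(r)})^2}k\ge1-\nu,$$

by (10). Block $r$ therefore carries at least $(1-\nu)/r$, and keeps it afterwards. At the end,

$$\operatorname{tr}\bar P\ge(1-\nu)\sum_{r=1}^m\frac1r.$$

**The cost of the queries.** Block $l$ is active exactly at the stages $r\ge l$. If $\sum_r\|u_r\|_2^2\le1$, then (9) and Cauchy–Schwarz give

$$\begin{aligned}\Big\|\sum_rR^{(r)}u_r\Big\|_1^2&\le\Big(\frac2\pi+\nu\Big)\bigg(\sum_l\Big(\sum_{r\ge l}\frac{\|u_r\|_2^2}{r^2}\Big)^{1/2}\bigg)^2\\&\le\Big(\frac2\pi+\nu\Big)\Big(\sum_l\frac1{2l-1}\Big)\sum_r\frac{\|u_r\|_2^2}{r^2}\sum_{l\le r}(2l-1).\end{aligned}$$

Since $\sum_{l\le r}(2l-1)=r^2$, the final matrix satisfies

$$\|A\|_\square\le\Big(\frac2\pi+\nu\Big)\sum_{l=1}^m\frac1{2l-1},$$

whichever blocks were deactivated. The ratio of the two bounds tends to $\pi$ as $m\to\infty$ and $\nu\to0$. For $m=1$, the sequence does not depend on the simulator, and the ratio tends to $\pi/2$. ∎

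## E Proof of Theorem 6.1

We use the following theorem of Briët et al. (2017): *for every constant below $\pi/2$, it is NP-hard to approximate $\|Q\|_\square$ within that factor, given a rational $Q\succeq0$.* They state it for the $\ell_2\to\ell_1$ operator norm with the constant $\sqrt{\pi/2}$, which is equivalent by (2).

Suppose the algorithm of Theorem 6.1 exists. We may take $\kappa$ rational. Fix a rational $\nu\in(0,1/2)$ with $\kappa(1+\nu)/(1-\nu)<\pi/2$.

**Lemma E.1.** *There is then a polynomial-time test on rational matrices $Q\succeq(\nu/p)I$ that accepts if $\|Q\|_\square\le1$ and rejects if $\|Q\|_\square>\kappa+\nu$.*

*Proof.* We use Blackwell's approachability iteration. Set

$$q=2p^2/\nu,\qquad\iota=\nu^2/(8q),\qquad T=\lceil32q^2/(\iota\nu)^2\rceil,$$

so that $\kappa\operatorname{tr}Q^{-1}\le q$. Start from $S_0=0$, and write $S^+$ for the positive part of $S$. For $t=0,\dots,T-1$:

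1. Compute a rational matrix $W_t=S_t^++E_t$ with $\iota TI\preceq E_t\preceq2\iota TI$. Reject unless $W_t\preceq3TI$.
2. Run the algorithm on $H=W_t^{-1}$, obtaining $\Sigma_t$.
3. Set $X_t=\Sigma_t-\kappa Q^{-1}$ and $S_{t+1}=S_t+X_t$.

Accept if the average $\bar\Sigma$ of the $\Sigma_t$ satisfies $\bar\Sigma\preceq(\kappa+\nu)Q^{-1}$. The slack in $E_t$ allows each $W_t$ to be rounded to polynomial bit length, so the test runs in polynomial time.

A matrix $\Sigma\succ0$ is admissible exactly when $vv^\top\preceq\Sigma$ for all $v\in[-1,1]^p$. Thus $\bar\Sigma$ is admissible, and acceptance implies $\|Q\|_\square\le\kappa+\nu$.

Conversely, suppose $\|Q\|_\square\le1$. Then $Q^{-1}$ is admissible, so $\langle W_t,X_t\rangle\le0$. Consequently

$$\langle S_t^+,X_t\rangle\le-\langle E_t,X_t\rangle\le2\iota Tq.$$

As long as $\|S_t^+\|_F\le T$, we have $\iota TI\preceq W_t\preceq3TI$. This gives $\operatorname{tr}\Sigma_t\le3q/\iota$ and $\|X_t\|_F\le4q/\iota$. Since $\|S^+\|_F$ is the distance from $S$ to the negative semidefinite cone,

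$$\|S_{t+1}^+\|_F^2\le\|S_t^++X_t\|_F^2\le\|S_t^+\|_F^2+4\iota Tq+\frac{16q^2}{\iota^2}\le\|S_t^+\|_F^2+\nu^2T.$$

By induction, $\|S_t^+\|_F\le\nu T$ for all $t\le T$, and the test never rejects early. Hence $\bar\Sigma\preceq\kappa Q^{-1}+\nu I$. Finally, $\operatorname{tr}Q\le\|Q\|_\square\le1$ implies $I\preceq Q^{-1}$, so the test accepts. ∎

Now let $Q_0\succeq0$ be nonzero and rational. Apply the test to $Q=Q_0/c+(\nu/p)I$, for which $\|Q\|_\square=\|Q_0\|_\square/c+\nu$. Since $\operatorname{tr}Q_0\le\|Q_0\|_\square\le p\operatorname{tr}Q_0$, let $c$ range over a geometric grid of ratio $1+\nu$ covering $[\operatorname{tr}Q_0,\,2p\operatorname{tr}Q_0]$. The smallest accepted value satisfies

$$\frac{\|Q_0\|_\square}\kappa\le c\le\frac{1+\nu}{1-\nu}\,\|Q_0\|_\square.$$

This approximates $\|Q_0\|_\square$ within a factor below $\pi/2$, and so $\mathrm P=\mathrm{NP}$. ∎
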